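# THE COMPLEXITY OF THE CODERIVATIVE OPTIMALITY CONDITION FOR CONTROL OF STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how hard it is to solve the Mordukhovich coderivative optimality condition for control of a strongly monotone variational inequality over a general closed convex set. Suppose that there are $n\ge2$ bounded control variables, that the data are Lipschitz and $C^1$, and that the problem is accessed through a local oracle. For small $\varepsilon$, the worst-case number of calls needed to come within a small fixed distance of a control with residual $\varepsilon$ lies between $(c/\varepsilon)^{n-1}$ and $(C/\varepsilon)^{n-1}\log(1/\varepsilon)$. The lower bound holds for randomized algorithms, a linear cost and an affine operator, even if the oracle evaluates the coderivative. If the set is given explicitly by sign constraints and two convex quadratic inequalities, the task is NP-hard at inverse polynomial accuracy.

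## 1.1 INTRODUCTION

The control of variational inequalities goes back to Lions (1969) and is the subject of Barbu (1984). Ye (1999) considered it in the form

$$
\text{(OCVI)}\qquad \min J(y,u)\quad\text{s.t.}\quad y\in K,\ u\in U_{ad},\quad \langle F(y,u),y'-y\rangle\ge0\quad\forall y'\in K .
$$

Fix $L\ge3$. We denote by $\mathcal P_n$ the class of these problems with the following properties.

**(A1)** $K$ is a nonempty closed convex subset of a real Hilbert space $V=V^*$. The set $U_{ad}$ is a closed convex subset of the unit ball of $\mathbb R^n$ with nonempty interior.

**(A2)** $J:V\times\mathbb R^n\to\mathbb R$ and $F:V\times\mathbb R^n\to V$ are $C^1$ and $L$-Lipschitz.

**(A3)** $F(\cdot,u)$ is strongly monotone with modulus $1/L$, and the solution $S(u)$ of the variational inequality satisfies $\|S(u)\|\le L$ on $U_{ad}$.

Ye proved that every local solution $(y,u)$ has a multiplier $\eta\in V$ with

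$$
0\in\nabla J(y,u)+F'(y,u)^*\eta+D^*N_K\big(y,-F(y,u)\big)(\eta)\times N(u,U_{ad}).\tag{1.1}
$$

Here $N_K$ is the normal cone operator and $D^*$ is the Mordukhovich coderivative. The coderivative takes the place of a paratingent construction in the earlier condition of Shi (1988, 1990). Condition (1.1) is now known as M-stationarity.

Every problem in $\mathcal P_n$ has an optimal control, so (1.1) always has a solution. One derives such a condition in the hope that solving it is much easier than solving the control problem. We ask whether this is so, and we allow generous tolerances.

**Definition 1** *A control $u\in U_{ad}$ is a $(\delta,\varepsilon)$-solution of (1.1) if there are $u'\in U_{ad}$, $(y,\xi)\in\operatorname{gph}N_K$, $\eta\in V$ and $\zeta\in D^*N_K(y,\xi)(\eta)$ such that*

$$
\begin{gathered}
\|u-u'\|\le\delta,\qquad \|F(y,u')+\xi\|\le\delta,\\
\operatorname{dist}\big(0,\ \nabla J(y,u')+F'(y,u')^*\eta+\{\zeta\}\times N(u',U_{ad})\big)\le\varepsilon .
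\end{gathered}\tag{1.2}
$$

An algorithm has to return only $u$, and not the multipliers. It knows $V$ and $U_{ad}$, and learns the other data from a local oracle in the sense of Nemirovski and Yudin (1983). A call at $(z,u)$ returns the germ of the metric projection $P_K$ at $z$ and the germs of $F$ and $J$ at $(z,u)$. The germ of $P_K$ determines $D^*N_K(P_Kz,z-P_Kz)$, so the oracle evaluates the coderivative exactly.

Computation between calls is unrestricted, subject to the usual measurability. Let $Q_n(\delta,\varepsilon)$ be the least $T$ such that some randomized algorithm with at most $T$ calls returns a $(\delta,\varepsilon)$-solution with probability at least $1/2$ on every problem in $\mathcal P_n$.

We call (OCVI) a *projection problem* if $J$ is linear and $F(y,u)=y-Bu-z_0$ with $B$ linear. Its state is simply $S(u)=P_K(Bu+z_0)$. The main results are the next two theorems.

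**Theorem 1** *There are absolute constants $c,\varepsilon_0>0$ and a constant $C$ depending only on $L$ such that, for all $n\ge2$, $0<\delta\le1/100$ and $0<\varepsilon\le\varepsilon_0$,*

$$
\Big(\frac c\varepsilon\Big)^{n-1}\le Q_n(\delta,\varepsilon)\le\Big(\frac C\varepsilon\Big)^{n-1}\Big(\log\frac1\delta\Big)^{n}\log\frac1{\delta\varepsilon}.
$$

*The lower bound holds already for projection problems in which $V=\mathbb R^{n+1}$, $U_{ad}$ is the unit ball, $F$ and $J$ are known, and $K$ is the epigraph of a convex $C^{1,1}$ function. The upper bound is attained by a deterministic algorithm that uses only values of $P_K$, $F$ and $J$.*

**Theorem 2** *Consider projection problems in $\mathcal P_n$ with rational data, $V=\mathbb R^{n+1}$, $U_{ad}$ the unit ball, and*

$$
K=\{y:\ y_1,\dots,y_n\ge0,\ q_1(y)\le0,\ q_2(y)\le0\},
$$

*where $q_1,q_2$ are convex quadratic functions and Slater's condition holds. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes a $(1/100,\varepsilon)$-solution of (1.1) in time polynomial in $1/\varepsilon$ and the length of the data. Deciding whether a given control satisfies (1.1) is coNP-hard. Both statements hold with the data written in unary.*

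A grid search finds a globally $\varepsilon$-optimal control with $(C/\varepsilon)^n$ state solves. By Theorem 1, settling for (1.1) saves just one power of $\varepsilon$, and the cost is exponential in $n$ at a fixed accuracy. Theorem 2 shows that the difficulty persists when nothing about $K$ is hidden.

Both theorems concern the worst case over $K$. They give no lower bound for a particular set such as an orthant. For contrast, we check in §1.6 that a secant form of the paratingent condition can be solved for all projection problems with $O(\delta^{-1}\varepsilon^{-2})$ calls, whatever the dimension.

Formulas for $D^*N_K$ were obtained for polyhedra by Dontchev and Rockafellar (1996), and for inequality systems under regularity assumptions by Gfrerer and Outrata (2016). Complexity bounds have been studied for complementarity constraints (Wang, Themelis and Patrinos, 2026) and for smoothed or penalized problems (Cui, Shanbhag and Yousefian, 2023; Kwon, Kwon, Wright and Nowak, 2024). We know of no earlier bounds for (1.1) over general convex sets.

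The closest work to Theorem 1 is Kornowski and Shamir (2022). They proved an exponential lower bound, at fixed accuracy, for getting near an approximately Clarke stationary point of an arbitrary Lipschitz function. We borrow their idea of hiding a cone of descent behind a minimizer that is hard to hit. Their theorem does not apply here, since the reduced cost must come from a convex set whose projection can be queried everywhere. It also does not give the dependence on $\varepsilon$.

Our upper bound adapts the trapping methods for smooth functions of Vavasis (1993), Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023). Theorem 2 is related to the hardness of finding local minimizers of quadratic programs (Ahmadi and Zhang, 2022), whose use of homogeneity we share, and of testing stationarity of piecewise affine functions (Tian and So, 2025). Here it is hard to find any approximate solution of a first order multiplier rule.

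In §1.2 we collect the tools. The two halves of Theorem 1 are proved in §1.3 and §1.4, and Theorem 2 in §1.5. The paratingent condition is treated in §1.6.

## 1.2 PRELIMINARIES

We use the constructions of Mordukhovich and Shao (1996). The indicator function of a set $X$ is $\psi_X$. In §1.2 and §1.3, the letter $C$ and the $O(\cdot)$ notation refer to absolute constants, which in particular do not depend on $n$.

**Definition 2** *Let $\Omega$ be a closed subset of a Hilbert space and let $\bar x\in\Omega$.*

*(i) A vector $x^*$ is a Fréchet normal at $\bar x$ if $\langle x^*,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in\Omega$. Limiting normals are weak sequential limits of Fréchet normals at points converging to $\bar x$.*

*(ii) A tangent at $\bar x$ is a limit of $(x_i-\bar x)/t_i$ with $x_i\in\Omega$ and $t_i\downarrow0$.*

*(iii) We write $\zeta\in D^*N_K(y,\xi)(\eta)$ if $(\zeta,-\eta)$ is a limiting normal to $\operatorname{gph}N_K$ at $(y,\xi)$.*

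A Fréchet normal has nonpositive inner product with every tangent. We need two known results, the first in a special case only.

**Proposition 1** [Theorem 1 of Ye (1999)] *Assume (A1)–(A3). If $(S(u'),u')$ is a local solution of (OCVI) with the cost $J(y,u)+\varepsilon\|u-u'\|$, then the last inequality of (1.2) holds with $y=S(u')$, $\xi=-F(y,u')$, some $\eta$ and some $\zeta\in D^*N_K(y,\xi)(\eta)$.*

**Proposition 2** [Theorem 2.1 of Poliquin and Rockafellar (1998)] *If $\dim V<\infty$ and $\zeta\in D^*N_K(y,\xi)(\eta)$, then $\langle\eta,\zeta\rangle\ge0$.*

The next fact holds because $P_K$ is continuous and a locally nearest point of a convex set is globally nearest.

**Proposition 3** *If two closed convex sets $K$ and $K'$ coincide near $P_Kz$, then $P_K$ and $P_{K'}$ coincide near $z$.*

All our hard problems come from one construction. Let $f=f_0+\psi_X$, where $X$ is $\mathbb R^n$ or $\mathbb R^n_+$ and $f_0:\mathbb R^n\to\mathbb R$ is convex with

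$$
|f_0(0)|\le1,\qquad \|v-x\|\le\tfrac12(1+\|x\|)\quad\forall v\in\partial f_0(x).\tag{1.3}
$$

Let $j(x,v)=\langle b_1,x\rangle+\langle b_2,v\rangle$ with $\|b_1\|,\|b_2\|\le1$, and let $R>0$. Writing $y=(x,r)\in\mathbb R^n\times\mathbb R$, we define the projection problem $\mathrm P(f,j,R)$ by

$$
K=\{(x,r):f(x)\le Rr\},\qquad F(y,u)=y-(u,-R),\qquad J(y,u)=j(x,u-x),
$$

with $U_{ad}$ the unit ball.

**Proposition 4** *There is an absolute constant $R_0\in\mathbb N$ with the following property. Let $0<\varepsilon\le\delta\le1/100$ and $R=R_0/\varepsilon$. Then $\mathrm P(f,j,R)\in\mathcal P_n$. If $u$ is a $(\delta,\varepsilon)$-solution for this problem, then there are $(x,v)\in\operatorname{gph}\partial f$, $u'\in U_{ad}$ and $\alpha\ge0$ such that*

$$
\|x\|\le2,\quad\|u-u'\|\le\delta,\quad\|x+v-u'\|\le2\delta,\quad\alpha=0\ \text{ if }\|u'\|<1,\tag{1.4}
$$

*and every tangent $(d,d')$ to $\operatorname{gph}\partial f$ at $(x,v)$ satisfies*

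$$
j(d,d')+\alpha\langle u',d+d'\rangle\ge-4\varepsilon(\|d\|+\|d'\|).\tag{1.5}
$$

**Proof.** Take $u',y,\xi,\eta,\zeta$ from Definition 1. The dimension is finite, so we may assume that $(\zeta,-\eta)$ is a Fréchet normal if we replace $\delta,\varepsilon$ by $\frac32\delta,\frac32\varepsilon$ in the last two inequalities of (1.2).

Integrating (1.3) along rays gives $f\ge-2$, so $r\ge-2/R$. Since $|r+\xi_r+R|\le\frac32\delta$, we get $\xi_r<0$. Hence

$$
y=(x,f(x)/R),\qquad \xi=\lambda(v,-R)\qquad\text{with }\lambda>0,\ v\in\partial f(x).
$$

We have $\|x+\lambda v-u'\|\le\frac32\delta$. If $\|x\|\ge1$, then $\langle v,x\rangle\ge0$ by (1.3), because normals to the cone $X$ at $x$ are orthogonal to $x$. Thus $\|x\|\le2$ in all cases. It follows in turn that $|f(x)|\le C$, $|\lambda-1|\le C/R$ and $\|v\|\le C$. For large $R_0$ this gives $\|x+v-u'\|\le2\delta$.

The same argument applied to the exact state of any control gives $\|S(u)\|\le3$. The other requirements of (A1)–(A3) are clear.

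The last inequality of (1.2) provides $\alpha$ as in (1.4) with

$$
\|\eta+\zeta+(b_1-b_2,0)\|\le\tfrac32\varepsilon,\qquad\|\eta_x-b_2-\alpha u'\|\le\tfrac32\varepsilon .
$$

Hence $\|\zeta_x+b_1+\alpha u'\|\le3\varepsilon$. By Proposition 2, $\|\eta\|^2+\|\zeta\|^2\le\|\eta+\zeta\|^2\le9$.

The map $(x',v')\mapsto\big((x',f_0(x')/R),\lambda(v',-R)\big)$ sends $\operatorname{gph}\partial f$ into $\operatorname{gph}N_K$, and $f_0$ is $C$-Lipschitz near $x$. So a tangent $(d,d')$ yields a tangent $\big((d,\rho),(\lambda d',0)\big)$ to $\operatorname{gph}N_K$ with $|\rho|\le C\|d\|/R$. Therefore

$$
\langle\zeta_x,d\rangle+\zeta_r\rho-\lambda\langle\eta_x,d'\rangle\le0 .
$$

Substituting the estimates for $\eta_x,\zeta_x,\lambda$ and $\rho$ gives (1.5) when $R_0$ is large. ∎

## 1.3 PROOF OF THE LOWER BOUND

Let $b$ be the first unit vector of $\mathbb R^n$, and put

$$
H(x)=\langle b,x\rangle\|x\|,\qquad G_0(x)=\langle b,\nabla H(x)\rangle=\|x\|+\frac{\langle b,x\rangle^2}{\|x\|},\qquad G_0(0)=0 .
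$$

Then $\|\nabla^2H\|\le3$ away from the origin and $\|x\|\le G_0(x)\le2\|x\|$. So a partial derivative of a $C^{1,1}$ function can have a sharp minimum. We first remove this minimum by a change inside a thin cone, without creating a stationary point elsewhere.

**Lemma 1** *Let $\theta>0$ be smaller than a suitable absolute constant, and let $e$ be a unit vector with $|\langle e,b\rangle|\le1/2$. There is a function $\omega_e$, positively homogeneous of degree 2 and $C^2$ away from the origin, with these properties.*

*(i) It vanishes outside $\Gamma_e=\{x:\|x-\langle e,x\rangle e\|\le\theta\langle e,x\rangle\}$.*

*(ii) $\|\nabla\omega_e(x)\|\le C\theta\|x\|$ and $\|\nabla^2\omega_e(x)\|\le C$ for $x\ne0$.*

*(iii) The function $G=\langle b,\nabla(\theta H+\omega_e)\rangle$ has at every $x\in\mathbb R^n$ a unit direction $d$ with $G'(x;d)\le-\theta/4$.*

**Proof.** Let $b^\perp=b-\langle b,e\rangle e$, so that $\|b^\perp\|\ge1/2$. For $w\perp e$ put

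$$
w_1=\frac{\langle b^\perp,w\rangle}{\|b^\perp\|},\qquad W(w)=-\frac{4w_1}{\|b^\perp\|}(1-\|w\|^2)_+^4,\qquad Z(w)=2W(w)-\langle w,\nabla W(w)\rangle .
$$

If $s=\langle e,x\rangle>0$, write $x=s(e+\theta w)$ and set $\omega_e(x)=\theta^2s^2W(w)$. Set $\omega_e=0$ elsewhere. Then (i) holds, and

$$
\nabla\omega_e(x)=\theta s\,\nabla W(w)+\theta^2s\,Z(w)\,e .
$$

The functions $W,\nabla W,\nabla^2W$ are bounded by $C$ and vanish for $\|w\|\ge1$. This formula and one more differentiation give (ii). We also obtain

$$
G(x)=\theta G_0(x)-4\theta s\,q(w)+\theta^2s\,\langle b,e\rangle Z(w),\qquad q(w)=(1-\|w\|^2)_+^3\,(1-\|w\|^2-8w_1^2).
$$

We turn to (iii). At the origin, $G'(0;e)=G(e)\le2\theta-4\theta$. Now let $x\neq0$. Since $G$ is homogeneous of degree 1, one of the directions $\pm x/\|x\|$ works whenever $|G(x)|\ge\theta\|x\|/4$. This inequality holds outside $\Gamma_e$. Inside $\Gamma_e$ we have $s\le\|x\|\le(1+\theta)s$, so

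$$
1-4q(w)-C\theta\le\frac{G(x)}{\theta s}\le2-4q(w)+C\theta .
$$

Thus the inequality also holds there unless $1/8\le q(w)\le3/4$.

In that remaining case $\|w\|\ge1/7$, because $q(w)\ge1-12\|w\|^2$ for $\|w\|\le1/3$. Both factors of $q$ are positive at $w$ and decrease along rays, so $\langle w,\nabla q(w)\rangle\le-6\|w\|^2q(w)$. For $d=-w/\|w\|$ we get

$$
G'(x;d)=-4\langle\nabla q(w),d\rangle+O(\theta)\le-24\|w\|q(w)+O(\theta)\le-\tfrac37+O(\theta).
$$

This proves (iii). ∎

It suffices to prove the lower bound for $\delta=1/100$. Fix an absolute constant $\kappa>0$ with $\kappa(4+C)\le1/4$, where $C$ is the constant in Lemma 1(ii). Put

$$
\theta=100\varepsilon/\kappa,\qquad R=R_0/\varepsilon,\qquad j(x,v)=\langle b,v-x\rangle .
$$

We take $\varepsilon_0$ so small that Lemma 1 applies and $\theta\le\delta$. The data $F$ and $J$ are now fixed, so a query is just a point $z\in\mathbb R^{n+1}$. We say that it *visits* the $x$-component of $P_Kz$.

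A visit to the vertex of the cone would reveal $e$, so the vertex must be hidden too. Call $h$ *admissible with vertex $a$* if $\|a\|<\delta$, $h$ is smooth away from $a$, $h=H(\cdot-a)$ near $a$, and

$$
\sup_{x\ne a}\|\nabla^2h(x)-\nabla^2H(x-a)\|<\tfrac18 .\tag{1.6}
$$

For such $h$ define

$$
f_h=\tfrac12\|\cdot\|^2+\kappa\theta h,\qquad f_{h,e}=f_h+\kappa\,\omega_e(\cdot-a).
$$

Each differs from $\frac12\|\cdot\|^2$ by a function with $\frac14$-Lipschitz gradient whose value and gradient vanish at $a$. Hence both are convex and satisfy (1.3).

**Lemma 2** *For every randomized algorithm making $T\ge1$ queries there is an admissible $h$ such that, on $\mathrm P(f_h,j,R)$, with probability at least $9/10$ no query visits the vertex of $h$.*

**Proof.** We construct admissible $h_0,\dots,h_T$ such that, on the problem given by $h_i$, the first $i$ queries miss the vertex with probability at least $1-i/(10T)$. Start with $h_0=H$.

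Let $h_i$ have vertex $a$. Choose $\rho>0$ so small that $h_i=H(\cdot-a)$ on the ball $B(a,2\rho)$ and the event

$$
\mathcal E=\{\text{the first $i$ visited points have distance greater than $2\rho$ from $a$}\}
$$

has probability at least $1-(i+1)/(10T)$. Let $\chi$ be smooth, equal to 1 on $B(a,\rho)$ and to 0 outside $B(a,2\rho)$. For $a'$ near $a$ put

$$
h'=h_i+\chi\,\big(H(\cdot-a')-H(\cdot-a)\big).
$$

On $B(a,\rho)$ we have $h'=H(\cdot-a')$. Outside this ball, $\nabla^2h'\to\nabla^2h_i$ and $\nabla^2H(\cdot-a')\to\nabla^2H(\cdot-a)$ uniformly as $a'\to a$. So $h'$ is admissible with vertex $a'$ for all $a'$ in a neighborhood of $a$.

Run the algorithm on the problems given by $h_i$ and $h'$ with the same random seed. On $\mathcal E$ the first $i$ answers agree, by Proposition 3. Hence the next query $z$ is the same in both runs and does not depend on $a'$.

Suppose that $z$ visits $a'$ in the second run. If $z\in K$, then $a'=z_x$. Otherwise

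$$
z=\big(a',\|a'\|^2/(2R)\big)+\lambda(a',-R)\qquad\text{for some }\lambda>0 .
$$

In that case $a'$ is the $x$-component of the projection of $z$ onto the fixed paraboloid $\{\|x\|^2\le2Rr\}$. Thus $a'$ equals one of two random vectors whose laws do not depend on $a'$. These laws have at most countably many atoms. Choose $a'$ different from all of them and put $h_{i+1}=h'$. ∎

**Lemma 3** *If $h$ is admissible and $\varepsilon_0$ is small enough, then every $(\delta,\varepsilon)$-solution $u$ for $\mathrm P(f_{h,e},j,R)$ satisfies $\|u-e\|\le0.12$.*

**Proof.** Take $x,v,u',\alpha$ from Proposition 4. The gradient of $f_{h,e}$ is directionally differentiable everywhere; at the vertex $a$ this follows from homogeneity. For a unit vector $d$, let $d'$ be its derivative at $x$ in the direction $d$. Then $(d,d')$ is a tangent and $\|d'-d\|\le1/4$. By (1.6),

$$
j(d,d')\le\kappa\big(G'(x-a;d)+\theta/8\big).
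$$

If $G'(x-a;d)\le-\theta/4$, this is at most $-12.5\,\varepsilon$, whereas the right side of (1.5) is at least $-9\varepsilon$. Therefore

$$
G'(x-a;d)\le-\theta/4\quad\Longrightarrow\quad\alpha\langle u',d+d'\rangle>0 .\tag{1.7}
$$

By Lemma 1(iii) we conclude that $\alpha>0$, and so $\|u'\|=1$.

Lemma 1(ii) and (1.6) give $\|v-x\|\le C\kappa\theta\|x-a\|\le\delta$ for small $\varepsilon_0$. By (1.4), $\|2(x-a)-u'\|\le5\delta$. So the unit vector $\hat x=(x-a)/\|x-a\|$ is within $10\delta$ of $u'$.

If $x-a\notin\Gamma_e$, then $d=-\hat x$ satisfies $G'(x-a;d)\le-\theta$ and $\langle u',d+d'\rangle<0$. This contradicts (1.7). Hence $x-a\in\Gamma_e$, so $\|\hat x-e\|\le\theta\le\delta$ and $\|u-e\|\le12\delta$. ∎

**Proof of the lower bound in Theorem 1.** Consider an algorithm making $T\le\theta^{1-n}/15$ queries, and take $h$ from Lemma 2. Draw $e$, independently of the random seed, uniformly from the unit vectors with $|\langle e,b\rangle|\le1/2$.

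On the whole sphere, the angle to a fixed vector has density proportional to $\sin^{n-2}$. So the set from which $e$ is drawn has at least one third of the total measure. Moreover

$$
\int_0^\vartheta\sin^{n-2}t\,dt\le\frac{\vartheta^{n-1}}{n-1},\qquad\int_0^\pi\sin^{n-2}t\,dt\ge\frac2{n-1}.
$$

Thus $e$ lies within angle $\vartheta$ of a given nonzero vector with probability at most $\frac32\vartheta^{n-1}$.

Run the algorithm on $\mathrm P(f_h,j,R)$. This run is independent of $e$. Consider three events.

1. Some query visits $a$. This has probability at most $1/10$.
2. Some query visits a point of $a+\Gamma_e$ other than $a$. This has probability at most $\frac32T\theta^{n-1}\le1/10$.
3. The output is within $0.12$ of $e$. Its angle to $e$ is then at most $0.13$, so this has probability at most $1/5$.

If none of them occurs, Proposition 3 shows that the run on $\mathrm P(f_{h,e},j,R)$ is identical, and Lemma 3 shows that its output is not a $(\delta,\varepsilon)$-solution. So for some $e$ the algorithm succeeds with probability at most $2/5$. Hence

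$$
Q_n(\delta,\varepsilon)>\frac{\theta^{1-n}}{15}\ge\Big(\frac{\kappa}{1500\,\varepsilon}\Big)^{n-1}.\qquad∎
$$

## 1.4 PROOF OF THE UPPER BOUND

In this section $C$ depends only on $L$. By (A2) and (A3), $S$ is $L^2$-Lipschitz. So the reduced cost $\varphi(u)=J(S(u),u)$ is $(\Lambda-1)$-Lipschitz, where $\Lambda=1+L+L^3$. The map $y\mapsto P_K(y-L^{-3}F(y,u))$ is a contraction with factor $(1-L^{-4})^{1/2}$ and fixed point $S(u)$. Iterating it from $0$, we can evaluate $\varphi(u)$ with error $\tau\le1/2$ in $C\log(1/\tau)$ calls.

Put $m=\lceil\log_2(2/\delta)\rceil$, $\beta=\varepsilon/(8m)$, $r_k=2^{-k}$ and $\sigma_k=8\beta k$. We write $\operatorname{bd}$ for the boundary relative to $U_{ad}$. For $k=0,\dots,m$ we construct a compact set $D_k\subset U_{ad}$, contained in a ball of radius $r_k$, and a point $u_k\in D_k$ such that

$$
\varphi(z)+\sigma_k\|z-u_k\|\ge\varphi(u_k)+\beta r_k\qquad\forall z\in\operatorname{bd}D_k .\tag{1.8}
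$$

Take $D_0=U_{ad}$, whose relative boundary is empty, and any $u_0\in D_0$.

Given $D_k$ and $u_k$, cover $D_k$ by at most $9^n$ balls of radius $r_k/4$. Let $\Sigma$ be the union of the concentric spheres of radius $r_k/2$, and let $E$ be a maximal $(\beta r_k/\Lambda)$-separated subset of $\Sigma\cap D_k$. For $\vartheta\le1$, comparison of volumes in a shell shows that a $\vartheta$-separated subset of the unit sphere has at most $2n(3/\vartheta)^{n-1}$ points. Since $n\ge2$, this gives $|E|+1\le(C/\beta)^{n-1}$.

Evaluate the $\Lambda$-Lipschitz function $\Phi=\varphi+\sigma_k\|\cdot-u_k\|$ on $E\cup\{u_k\}$ with error at most $\beta r_k/4$. Let $u_{k+1}$ be a point with the least computed value. Then

$$
\Phi(u_{k+1})\le\Phi(u_k)+\tfrac12\beta r_k,\qquad\Phi(u_{k+1})\le\Phi(z)+\tfrac32\beta r_k\quad\forall z\in\Sigma\cap D_k .\tag{1.9}
$$

Choose a ball of the cover that contains $u_{k+1}$. Let $D_{k+1}$ be the intersection of $D_k$ with the concentric closed ball of radius $r_{k+1}$.

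We verify (1.8) for $k+1$. By the triangle inequality,

$$
\varphi(z)+\sigma_{k+1}\|z-u_{k+1}\|-\varphi(u_{k+1})\ge\Phi(z)-\Phi(u_{k+1})+8\beta\|z-u_{k+1}\| .
$$

Let $z\in\operatorname{bd}D_{k+1}$. If $z\in\operatorname{bd}D_k$, the right side is at least $\beta r_k/2$ by (1.8) and (1.9). Otherwise $z$ lies on the chosen sphere, so $\|z-u_{k+1}\|\ge r_k/4$. The right side is then at least $-\frac32\beta r_k+2\beta r_k=\beta r_k/2$. This completes the induction.

The algorithm returns $u_m$. To see that this is correct, let $u'$ minimize $\varphi+\varepsilon\|\cdot-u_m\|$ over $D_m$. Since $\sigma_m=\varepsilon$, (1.8) shows that $u'\notin\operatorname{bd}D_m$. By the triangle inequality, $u'$ also minimizes $\varphi+\varepsilon\|\cdot-u'\|$ over $D_m$, and hence locally over $U_{ad}$. As $\|u'-u_m\|\le2r_m\le\delta$, Proposition 1 shows that $u_m$ is a $(\delta,\varepsilon)$-solution.

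We have used at most $m(Cm/\varepsilon)^{n-1}$ evaluations, each costing at most $C\log(1/(\delta\varepsilon))$ calls. This proves Theorem 1. ∎

**Remark 1** For projection problems one projection gives the exact state. On this subclass the factor $\log(1/(\delta\varepsilon))$ disappears, and for fixed $n$ and $\delta$ the complexity has exact order $\varepsilon^{1-n}$.

## 1.5 PROOF OF NP-HARDNESS

**Proof of Theorem 2.** We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). An instance consists of $m$ three-element sets, called triples, whose union is $\{1,\dots,k\}$. It is *solvable* if some set $I$ meets every triple in exactly one element.

*Step 1: the control problem.* Put $n=k+2$, $M=4000m^2$ and $N=10M$. For $x\in\mathbb R^n$ let $\tau=x_{k+1}+x_{k+2}$ and $s=x_{k+1}-x_{k+2}$. With sums taken over the triples $\{i,i',i''\}$, define

$$
\begin{aligned}
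A(x)&=\sum(x_i+x_{i'}+x_{i''}),\\
E(x)&=\sum\big[(x_i+x_{i'}+x_{i''}-\tau)^2+x_ix_{i'}+x_ix_{i''}+x_{i'}x_{i''}\big],\\
p(x)&=\tau^2/100-E(x)-Ms^2 .
\end{aligned}
$$

We have $\|\nabla^2p\|\le1+12m+4M\le N/2$. Hence

$$
f_0(x)=\tfrac12\|x\|^2+\max\{0,p(x)\}/N
$$

is the maximum of two convex quadratic functions and satisfies (1.3). Let $f=f_0+\psi_{\mathbb R^n_+}$. The graph of $\partial f$ is a cone. It consists of the pairs $(x,v)$ with

$$
v=x+\lambda\nabla p(x)/N-\nu,\qquad x,\nu\ge0,\quad\langle x,\nu\rangle=0,\quad0\le\lambda\le1,
$$

where $\lambda=0$ if $p(x)<0$ and $\lambda=1$ if $p(x)>0$.

Let $w=(1,\dots,1,2)$, let $\Sigma(x)$ be the sum of all coordinates of $x$, and put

$$
\pi(x)=\langle w,\nabla p(x)\rangle=2Ms+0.06\,\tau-2A(x),\qquad j(x,v)=\frac{\langle w,x-v\rangle}N+\frac{\Sigma(x)}{N^2}.
$$

On the graph of $\partial f$,

$$
N^2j(x,v)=\Sigma(x)-\lambda\pi(x)+N\langle w,\nu\rangle .\tag{1.10}
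$$

Take $\delta=1/100$, $\varepsilon=1/(5N^3)$ and $R=R_0/\varepsilon$. The problem $\mathrm P(f,j,R)$ has the form stated in the theorem. The number $1/\varepsilon$ and all numerators and denominators in the data are bounded by a polynomial in $m$.

*Step 2: rounding.* Suppose that $x\ge0$, $x\ne0$ and $p(x)\ge0$. Then $E(x)\le\tau^2/100$, which forces $\tau>0$. In each triple the sum of the three coordinates is within $\tau/10$ of $\tau$. The largest is therefore at least $0.3\tau$, and the product terms show that the other two add up to at most $\tau/30$. So the largest lies in $[0.8\tau,1.1\tau]$.

Consequently $I=\{i\le k:x_i>\tau/2\}$ solves the instance. Moreover

$$
|A(x)-m\tau|\le m\tau/10,\qquad\Sigma(x)\le2.1\,m\tau,\qquad|I|\le m,\qquad|s|<\tau .\tag{1.11}
$$

*Step 3: if the instance is unsolvable, every $(\delta,\varepsilon)$-solution has $\|u\|\le3\delta$.* By Step 2, $p<0$ on $\mathbb R^n_+\setminus\{0\}$. So $v=x-\nu$ on the whole graph, and (1.10) gives

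$$
N^2j(x,v)\ge\|x\|+\|\nu\|\ge\tfrac12(\|x\|+\|v\|).
$$

Apply Proposition 4. If $\|u'\|>2\delta$, then $\langle u',x+v\rangle>0$ by (1.4), and the nonzero tangent $-(x,v)$ violates (1.5). Hence $\|u\|\le3\delta$.

*Step 4: if the instance is solvable, every $(\delta,\varepsilon)$-solution has $\|u\|\ge1-\delta$.* We show that at every point of $\operatorname{gph}\partial f$ there is a nonzero tangent with

$$
N^2j(d,d')\le-(\|d\|+\|d'\|)/N .\tag{1.12}
$$

Since $N^{-3}=5\varepsilon$, (1.5) then forces $\alpha>0$ and hence $\|u'\|=1$. There are five cases.

(a) If $\nu\ne0$, take the tangent $(0,\nu)$.

(b) Let $\nu=0$ and $x=0$. Take a solution $I$. Let $d$ have the indicator of $I$ as its first $k$ coordinates, with $\tau=1$ and $s=3m/M$. Then $d\ge0$, $E(d)=0$ and $p(d)=1/100-9/4000>0$. So $(d,d')$ with $d'=d+\nabla p(d)/N$ is a tangent, and

$$
N^2j(d,d')=\Sigma(d)-\pi(d)\le m+1-4m\le-1 .
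$$

As $\|d\|+\|d'\|\le\frac52\sqrt n\le N$, (1.12) holds.

(c) Let $\nu=0$, $x\ne0$ and $|\Sigma(x)-\lambda\pi(x)|\ge\Sigma(x)/2$. Since $\Sigma(x)\ge\|x\|$ and $\|v\|\le\frac32\|x\|$, one of the tangents $\pm(x,v)$ works.

In the two remaining cases $\nu=0$, $x\ne0$ and

$$
\tfrac12\Sigma(x)<\lambda\pi(x)<\tfrac32\Sigma(x).\tag{1.13}
$$

In particular $\lambda>0$, so $p(x)\ge0$.

(d) If $\lambda<1$, then $p(x)=0$ and $\lambda$ may be increased. The tangent $(0,\nabla p(x)/N)$ has norm at most $\|x\|/2$ and gives $N^2j=-\pi(x)<-\|x\|/2$.

(e) Let $\lambda=1$. From (1.11), (1.13) and the formula for $\pi$ we get $0<s\le3m\tau/M$. With $I$ from Step 2, put

$$
d_i=\tau\mathbf 1_I(i)-x_i\quad(i\le k),\qquad d_{k+1}=-d_{k+2}=\frac{m\tau}{2M}.
$$

For small $t>0$ we have $x+td\ge0$, and $\tau$ is constant along this segment.

Each square in $E$, and each product of two coordinates outside $I$, has derivative along $d$ equal to $-2$ times its value. For $i\in I$ and $i'\notin I$, the product $x_ix_{i'}$ has derivative $(\tau-2x_i)x_{i'}\le-\frac12x_ix_{i'}$. Thus $E'(x;d)\le-E(x)/2$.

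If $p(x)=0$, then $E(x)=\tau^2/100-Ms^2\ge\tau^2/200$, and so

$$
p'(x;d)\ge\frac{\tau^2}{400}-2sm\tau\ge\frac{\tau^2}{400}-\frac{6\tau^2}{4000}>0 .
$$

Hence $p(x+td)>0$ for small $t>0$, whether $p(x)$ is zero or positive. Therefore $(d,d')$ with $d'=d+\nabla p(d)/N$ is a tangent. By Step 2,

$$
\Sigma(d)\le0.2\,m\tau,\qquad\pi(d)=2m\tau-2\big(m\tau-A(x)\big)\ge1.8\,m\tau .
$$

So $N^2j(d,d')\le-\tau$, while $\|d\|+\|d'\|\le\frac52\sqrt n\,\tau$. This proves (1.12).

*Step 5: conclusion.* By Steps 3 and 4, the norm of any $(\delta,\varepsilon)$-solution decides whether the instance is solvable. This proves the first assertion.

If the instance is solvable, $u=0$ does not satisfy (1.1), by Step 4. If it is unsolvable, the state of any $u\in U_{ad}$ satisfies $u=x+\mu(x-\nu)$ with $x,\nu\ge0$, $\|x\|\le1$ and $\mu=1+\|x\|^2/(2R^2)$. Then

$$
N^2J=\Sigma(x)-N(\mu-1)\langle w,x\rangle+N\mu\langle w,\nu\rangle\ge0,
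$$

with equality at $u=0$. So $u=0$ is optimal and satisfies (1.1). This proves the second assertion. ∎

**Remark 2** If $K=\{f(x)\le Rr\}$ may be described by a program that evaluates $f$ and $\nabla f$ to any precision in polynomial time, the task is NP-hard at a *fixed* $\varepsilon$.

To see this, use the notation of §1.3. For a small absolute $\theta$, take a code in $\{\pm1\}^{n-1}$ of constant rate that corrects a fraction $\theta^2$ of errors in polynomial time (Justesen, 1972). Given a Boolean formula, attach to each satisfying assignment the vector $e=(0,\text{its codeword})/\sqrt{n-1}$, and put

$$
f=\tfrac12\|\cdot\|^2+\kappa\Big(\theta H+\sum_e\omega_e\Big).
$$

The signs of a nonzero $x\in\Gamma_e$ differ from the codeword in at most $\theta^2(n-1)$ places. So the cones meet only at $0$, and decoding finds the only term of the sum that can be nonzero at $x$.

If the formula is satisfiable, the argument leading to (1.7) gives $\|u\|\ge1-\delta$ for every $(\delta,\varepsilon)$-solution. Otherwise $j(x,v)=\kappa\theta G_0(x)\ge100\varepsilon\|x\|$ on the graph, and the argument of Step 3 gives $\|u\|\le3\delta$.

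## 1.6 COMPARISON WITH THE PARATINGENT CONDITION

Let $\dim V<\infty$. The paratingent derivative of $N_K$ at $(y,\xi)$ has as its graph the limits of quotients $(\gamma_i-\gamma_i')/t_i$, where $t_i\downarrow0$ and both $\gamma_i$ and $\gamma_i'$ tend to $(y,\xi)$ in $\operatorname{gph}N_K$. By the *paratingent condition* we mean (1.1) with this derivative in place of $D^*N_K$. It is a condition in the spirit of Shi (1988, 1990).

We call $u$ a *secant $(\delta,\varepsilon)$-solution* if Definition 1 holds with the coderivative relation replaced by

$$
(y,\xi)-t(\eta,\zeta)\in\operatorname{gph}N_K\quad\text{for some }t>0\text{ with }t\|(\eta,\zeta)\|\le\delta .
$$

Monotonicity gives $\langle\eta,\zeta\rangle\ge0$, so (A2), (A3) and (1.2) bound $\eta$ and $\zeta$. Hence every cluster point of secant solutions as $\delta,\varepsilon\to0$ satisfies the paratingent condition.

The method in the next proof is not new. It is gradient descent on a value function penalty (Ye and Zhu, 1995), whose rate was studied by Kwon, Kwon, Wright and Nowak (2024). We include it to identify the condition that it solves.

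**Proposition 5** *For every projection problem in $\mathcal P_n$ and $0<\delta,\varepsilon\le1$, a secant $(\delta,\varepsilon)$-solution can be found deterministically with at most $C\delta^{-1}\varepsilon^{-2}$ calls, where $C$ depends only on $L$.*

**Proof.** Write $J=\langle\ell_1,y\rangle+\langle\ell_2,u\rangle$, $z=Bu+z_0$ and $t=\delta/L$. The function $\Psi(z)=\frac12\|z\|^2-\frac12\operatorname{dist}(z,K)^2$ has gradient $P_K$. Put

$$
\varphi_t(u)=\frac{\Psi(z+t\ell_1)-\Psi(z)}t+\langle\ell_2,u\rangle,\qquad\eta=\frac{P_Kz-P_K(z+t\ell_1)}t,\qquad\zeta=-\ell_1-\eta .
$$

Then $(\eta,\zeta)$ is an allowed secant at $(P_Kz,z-P_Kz)$, and $\nabla\varphi_t(u)=\ell_2-B^*\eta$. So the distance in (1.2), with $u'=u$, equals $\operatorname{dist}(0,\nabla\varphi_t(u)+N(u,U_{ad}))$.

The gradient of $\varphi_t$ is bounded by $C$ and is Lipschitz with constant $\Lambda=2L^2/t$. A projected gradient step with step size $1/\Lambda$ that moves the control by $\rho$ decreases $\varphi_t$ by at least $\Lambda\rho^2/2$. It ends at a point where the distance above is at most $2\Lambda\rho$. Since $\varphi_t$ varies by at most $C$ on $U_{ad}$, we reach $2\Lambda\rho\le\varepsilon$ within $C\Lambda\varepsilon^{-2}$ steps. ∎

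**Remark 3** Proposition 5 uses secants of positive length, whereas Definition 1 uses exact normals. On the problems of §1.5 the contrast does not depend on this choice, because $u=0$ always satisfies the *exact* paratingent condition.

Indeed, $p(w)<0$, so $(0,-t\mathbf 1/N^2)$ and $(tw/N,tw/N)$ both lie in $\operatorname{gph}\partial f$, where $\mathbf 1=(1,\dots,1)$. Their difference is $t(b_2,-b_1)$. Lifting them to $\operatorname{gph}N_K$ and letting $t\downarrow0$ gives the multipliers $\eta=(b_2,0)$ and $\zeta=(-b_1,0)$. On these problems the paratingent condition is thus solved by inspection, while (1.1) is NP-hard to solve even approximately.

## References

Ahmadi, A. A. and Zhang, J. (2022). On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.* 195.

Barbu, V. (1984). *Optimal Control of Variational Inequalities*. Pitman.

Bubeck, S. and Mikulincer, D. (2020). How to trap a gradient flow. *Proc. COLT*.

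Cui, S., Shanbhag, U. V. and Yousefian, F. (2023). Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs. *Math. Program.* 198; arXiv:2104.08406.

Dontchev, A. L. and Rockafellar, R. T. (1996). Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.* 6.

Gfrerer, H. and Outrata, J. V. (2016). On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications. *Optimization* 65; arXiv:1611.08236.

Hollender, A. and Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. *Proc. COLT*.

Justesen, J. (1972). A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory* 18.

Kornowski, G. and Shamir, O. (2022). Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.* 23.

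Kwon, J., Kwon, D., Wright, S. and Nowak, R. (2024). On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. *Proc. ICLR*; arXiv:2309.01753.

Lions, J.-L. (1969). *Quelques méthodes de résolution des problèmes aux limites non linéaires*. Dunod.

Mordukhovich, B. S. and Shao, Y. (1996). Nonsmooth sequential analysis in Asplund spaces. *Trans. Amer. Math. Soc.* 348.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Poliquin, R. A. and Rockafellar, R. T. (1998). Tilt stability of a local minimum. *SIAM J. Optim.* 8.

Schaefer, T. J. (1978). The complexity of satisfiability problems. *Proc. STOC*.

Shi, S. (1988, 1990). Optimal control of strongly monotone variational inequalities. *SIAM J. Control Optim.* 26; erratum, 28.

Tian, L. and So, A. M.-C. (2025). Testing approximate stationarity concepts for piecewise affine functions. *Proc. SODA*.

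Vavasis, S. A. (1993). Black-box complexity of local minimization. *SIAM J. Optim.* 3.

Wang, J., Themelis, A. and Patrinos, P. (2026). A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints. arXiv:2610.18048.

Ye, J. J. (1999). Necessary optimality conditions for control of strongly monotone variational inequalities. In *Control of Distributed Parameter and Stochastic Systems*. Kluwer.

Ye, J. J. and Zhu, D. L. (1995). Optimality conditions for bilevel programming problems. *Optimization* 33.
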